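# A sharp sparsity threshold for high-dimensional additive hazards regression with bounded covariates and normal measurement errors of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corrected estimators for the high-dimensional additive hazards model take the covariance matrix of the measurement errors as given. We determine the cost of dropping this assumption. The $p$ covariates lie in $[-1,1]$, and their time-averaged covariance in the risk set has smallest eigenvalue at least $\zeta\in(0,1)$. The errors are normal with bounded variances and otherwise unknown covariance, and the coefficient vector is $s$-sparse with bounded $\ell_1$-norm. For fixed $s$, a linear program attains the rate $\sqrt{\log p/n}$ without replicates, even under covariate-dependent censoring. For growing $s$ there is a sharp threshold. If $p\ge 2s$, $\log p=n^{o(1)}$ and $s\sim\phi\log n/\log\log n$, the minimax $\ell_1$ and $\ell_2$ errors are $n^{-(1-\kappa\phi)_+/2+o(1)}$, where $\kappa=(\zeta^{-1/2}-1)^2$. Uniform $\ell_1$-consistency is possible when $\kappa\phi<1$ and impossible when $\kappa\phi>1$. Moreover, if $p\ge2s$, $s\to\infty$ and $s=o(\sqrt n)$, no uniformly valid confidence interval for one coefficient has root-$n$ length, even with an external calibration sample of size $o(n)$.

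**Keywords** Confidence interval · Error-in-variable · Gaussian quadrature · High dimensions · Minimax lower bound · Survival analysis

## 1 Introduction

Survival studies often record many covariates with error, and few of them measure every covariate twice. Most corrections for measurement error nevertheless need the $p\times p$ covariance matrix $\mathbf V$ of the errors. It is therefore useful to know how much of the high-dimensional theory depends on having this matrix.

For sparse linear regression with noisy covariates, estimators were developed by Rosenbaum and Tsybakov (2010), Loh and Wainwright (2012) and Datta and Zou (2017). Belloni et al. (2017) obtained minimax rates, and Rudelson and Zhou (2017) treated a structured model with dependent errors. These results require the errors to be small, or their covariance to be known or estimable. For the additive hazards model of Lin and Ying (1994), Kulich and Lin (2000) corrected the pseudo-score using validation data, and Lin and Lv (2013) analysed the error-free sparse problem.

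Wang et al. (2022) treated both difficulties together. With $\mathbf V$ known, and up to logarithmic factors, their estimator has $\ell_1$ error $s/\sqrt n$. Their confidence intervals have root-$n$ length when the coefficient vector and a projection direction both have sparsity below $\sqrt n$. They point to unknown $\mathbf V$ as a largely open problem.

In fixed dimension, a linear errors-in-variables model can be identified without $\mathbf V$ when the covariates are not normal (Reiersøl 1950). Ben-Moshe (2021) gave necessary and sufficient conditions for several regressors, together with a root-$n$ estimator; see also Erickson and Whited (2002) and Nghiem et al. (2020). These results concern a fixed distribution and do not show how identification weakens as the model grows. The closest minimax result that we know is due to Kotekal (2024). For a bounded scalar signal in normal noise, the optimal error in estimating the noise variance is of order $\log\log n/\log n$. This might suggest that only logarithmic rates are available for regression.

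We show that the answer depends on the sparsity. Throughout, the covariates are bounded, the errors are normal with bounded variances, the coefficients are bounded in $\ell_1$, and an eigenvalue condition holds. Our first contribution is a linear program that does not use $\mathbf V$ and attains the rate $\sqrt{\log p/n}$ for every fixed $s$.

Our main contribution is to find the exact exponential order of the cost in $s$. Up to a factor $\sqrt{\log p}$, the minimax error is
$$
s^{\{\kappa/2+o(1)\}s}\,n^{-1/2}
$$
for as long as this quantity is polynomially small in $n$, with an explicit constant $\kappa$. When $\log p=n^{o(1)}$, the largest sparsity compatible with uniform $\ell_1$-consistency is thus $\{\kappa^{-1}+o(1)\}\log n/\log\log n$. With $\mathbf V$ known, sparsity of nearly $\sqrt n$ is allowed. We also find the $\ell_2$ rate well beyond the threshold and a lower bound for confidence intervals.

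The lower bounds use moment matching by Gaussian quadrature, as in Wu and Yang (2020). Placing such a variable along one direction of a random vector is familiar from Diakonikolas et al. (2017). The upper bounds are related to Lindsay's (1989) use of moment positivity to identify a normal variance. The sharp constant comes from an inequality, Lemma 4, which limits how nearly normal a direction of a random vector in a cube can be.

Section 2 introduces the model and the linear program. Section 3 gives the minimax results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Additive Hazards Regression with Unknown Error Covariance

We scale time so that the study ends at $1$. The failure time $T$ and the censoring time $C\le1$ are independent given $\mathbf Z\in\mathbb R^p$, and the hazard is
$$
\lambda(t\mid\mathbf Z)=\lambda_0(t)+\mathbf Z^\top\boldsymbol\beta_0\ge0,\qquad 0\le t\le1 .
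$$
We observe $n$ independent copies of $(X,\Delta,\mathbf W)$, where $X=\min(T,C)$, $\Delta=I(T\le C)$ and $\mathbf W=\mathbf Z+\mathbf U$. The error $\mathbf U$ is independent of $(T,C,\mathbf Z)$, and $n,p\ge2$.

Put $N(t)=I(X\le t,\Delta=1)$, $Y(t)=I(X\ge t)$ and $\pi(t)=E\{Y(t)\}$. A subscript $t$ on an expectation or covariance means conditioning on $X\ge t$. Let
$$
\boldsymbol\Sigma(t)=\operatorname{Cov}_t(\mathbf Z),\qquad \mathbf B^*=\int_0^1\pi(t)\boldsymbol\Sigma(t)\,dt .
$$
Fix $a,\sigma>0$ and $\tau_0,\zeta\in(0,1)$. Let $\mathcal P(p,s)$ be the class of models that satisfy the following conditions.

- **C1** $\lambda_0$ is integrable and $\pi(1)\ge\tau_0$.
- **C2** $|\mathbf Z|_\infty\le1$, and $\mathbf U\sim N(\mathbf 0,\mathbf V)$ with $|\mathbf V|_{\max}=\max_{i,j}|V_{ij}|\le\sigma^2$.
- **C3** The smallest eigenvalue of $\mathbf B^*/\int_0^1\pi(t)\,dt$ is at least $\zeta$.
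- **C4** $\boldsymbol\beta_0$ has at most $s$ nonzero entries and $|\boldsymbol\beta_0|_1\le a$.

The matrix $\mathbf B^*$ and the norm $|\mathbf V|_{\max}$ are those of Wang et al. (2022), whose proofs also bound $|\boldsymbol\beta_0|_1$ by a constant. For $r=1,2$, define the minimax error
$$
R_r(n,p,s)=\inf\Big\{x:\ \inf_{\widehat{\boldsymbol\beta}}\ \sup_{P\in\mathcal P(p,s)}P\big(|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_r>x\big)\le\tfrac14\Big\}.
$$
Estimators may use $(s,a,\sigma,\tau_0,\zeta)$, but not $\mathbf V$. The letters $c$ and $D$ denote positive constants that may change from line to line. They depend only on $(a,\sigma,\tau_0,\zeta)$, and on $\varepsilon$ where it appears.

Condition C2 is stronger than the sub-Gaussian condition of Wang et al. (2022). Once $\mathbf V$ is unknown, neither boundedness nor normality can simply be dropped, as the following version of Reiersøl's argument shows.

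**Example.** Let $\xi$ be a random sign. Independently, let $A,A'$ be independent copies of a nondegenerate symmetric variable. For $\theta=\pm1/2$, take $\lambda_0=1$, $C=1$ and
$$
\mathbf Z=(\xi/2-\theta A,\ A)^\top,\qquad \mathbf U=(\theta A',\ A')^\top,\qquad\boldsymbol\beta_0=(1,\theta)^\top .
$$
The hazard is $1+\xi/2$, and $\mathbf W=(\xi/2-\theta(A-A'),\,A+A')^\top$. Exchanging $A$ and $A'$ shows that both values of $\theta$ give the same law of the data. If $A$ is a random sign, the covariates are bounded and the errors are bounded and symmetric. If $A$ is normal, the errors are normal and the covariates are sub-Gaussian.

Our estimators treat the vector $\mathbf V\boldsymbol\beta_0$ as a nuisance parameter. For two independent subjects, a polynomial $f$ and an interval $\mathcal I\subset[0,1]$, define
$$
\psi_{f,\mathcal I}(\boldsymbol\beta,\mathbf v)=\int_{\mathcal I}Y_1(t)Y_2(t)\Big[\{f(\mathbf W_1)-f(\mathbf W_2)\}\{\mathbf W_1^\top\boldsymbol\beta\,dt-dN_1(t)\}-\mathbf v^\top\nabla f(\mathbf W_1)\,dt\Big]. \tag{2.1}
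$$
By Lemma 1, its mean $\Psi_{f,\mathcal I}$ vanishes at $(\boldsymbol\beta_0,\mathbf V\boldsymbol\beta_0)$. Linear $f$ gives a weighted corrected pseudo-score. Polynomials of higher degree supply the equations needed to eliminate $\mathbf v$. For the monomial $f(\mathbf z)=\mathbf z^\alpha$, of degree $|\alpha|$, we write $\psi_{\alpha,\mathcal I}$ and $\Psi_{\alpha,\mathcal I}$.

Let $\mathcal F$ be a finite family of pairs $(\alpha,\mathcal I)$ with $1\le|\alpha|\le m$, and set
$$
K=1+\sigma\sqrt{2m+2},\qquad q=\lceil8\log(12p^2|\mathcal F|)\rceil,\qquad\delta=5(3a+2)K\sqrt{q/n}.
$$
The function (2.1) is affine in $(\boldsymbol\beta,\mathbf v)$, with $2p+1$ random coefficients. Form $\lfloor n/2\rfloor$ disjoint pairs of subjects and divide them into $q$ equal groups, discarding any remainder. Estimate the mean of each coefficient by the median of its group averages (see Lugosi and Mendelson 2019), or by zero if $q>\lfloor n/2\rfloor$. This gives affine functions $\widehat\Psi_{\alpha,\mathcal I}$ and the polytope
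$$
\mathcal C(\mathcal F)=\Big\{(\boldsymbol\beta,\mathbf v):\ |\boldsymbol\beta|_1\le a,\ |\mathbf v|_\infty\le a\sigma^2,\ |\widehat\Psi_{\alpha,\mathcal I}(\boldsymbol\beta,\mathbf v)|\le\delta K^{|\alpha|}\text{ for all }(\alpha,\mathcal I)\in\mathcal F\Big\}.
$$

For an integer $k\ge1$, let $\mathcal F_1$ consist of the monomials $z_j^l$ with $1\le j\le p$ and $1\le l\le m=2k-1$, each paired with $\mathcal I=[0,1]$. In the manner of the Dantzig selector (Candès and Tao 2007) and its instrumental-variable version (Gautier and Tsybakov 2011), define
$$
(\widehat{\boldsymbol\beta},\widehat{\mathbf v})\in\arg\min\{|\boldsymbol\beta|_1:(\boldsymbol\beta,\mathbf v)\in\mathcal C(\mathcal F_1)\}. \tag{2.2}
$$
This is a linear program with $3p$ variables and $O(kp)$ constraints. Here and below, ties are broken lexicographically, and an estimator is zero if its feasible set is empty.

**Theorem 1** *Under conditions C1–C4, with probability at least $1-1/(4p)$,*
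$$
|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_2^2\le\frac Dk+(Dk)^k\sqrt{\frac{\log p}n}.
$$
*If $k\ge16s/(\tau_0\zeta)$, then on the same event*
$$
|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0|_1\le(Dk)^k\sqrt{\frac{\log p}n}.
$$

For fixed $s$, the usual rate is therefore available without $\mathbf V$. The constant grows like $s^{O(s)}$, and the next section shows that such growth is unavoidable.

## 3 Minimax Rate and Confidence Interval

### 3.1 The Sparsity Threshold

Define
$$
\kappa=(\zeta^{-1/2}-1)^2 .
$$
The optimal exponent is attained by using mixed monomials and short time intervals. Given $\varepsilon>0$, take
$$
k=\lceil(\kappa+\varepsilon/2)s/2\rceil,\qquad m=2k+1,\qquad J=\lceil\exp(k\sqrt{\log k})\rceil. \tag{3.1}
$$
Let $\mathcal F_2$ pair every monomial of degree $1,\dots,m$ with every interval $[(i-1)/J,i/J)$, $1\le i\le J$. Let $\widetilde{\boldsymbol\beta}$ be an $s$-sparse vector such that $(\widetilde{\boldsymbol\beta},\mathbf v)\in\mathcal C(\mathcal F_2)$ for some $\mathbf v$.

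**Theorem 2** *For every $\varepsilon>0$ there is $s_\varepsilon$, independent of $n$ and $p$, with the following property. Under conditions C1–C4 with $s\ge s_\varepsilon$, with probability at least $1-1/(4p)$,*
$$
|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0|_1\le s^{(\kappa+\varepsilon)s/2}\sqrt{\frac{\log p}n}.
$$

**Theorem 3** *For every $\varepsilon\in(0,\kappa)$ there are $c>0$ and $s_\varepsilon$, independent of $n$ and $p$, such that the following hold for $s\ge s_\varepsilon$ and $r=1,2$.*

*(i) If $p\ge2s$, then*
$$
R_r(n,p,s)\ge\min\big\{cs^{1/r-1},\ s^{(\kappa-\varepsilon)s/2}n^{-1/2}\big\}.
$$

*(ii) If $p\ge s^2$, then*
$$
R_r(n,p,s)\ge\min\big\{cs^{1/r-1},\ s^{(\kappa-\varepsilon)s/4}\sqrt{\log p/n}\big\}.
$$

*(iii) If $p\ge2s$, the minimax error over the subclass in which all eigenvalues of $\mathbf V$ are at most $48+\sigma^2$ is at least*
$$
\min\big\{cs^{1/r-1},\ 2^{(\kappa-\varepsilon)s/2}n^{-1/2}\big\}.
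$$

The models used for Theorem 3 share one constant baseline hazard and have no censoring before time $1$. Part (iii) shows that the cost remains at least exponential in $s$ when $\mathbf V$ has bounded spectrum.

The constant $\kappa$ has a simple explanation. Two $s$-sparse vectors can differ along a unit vector spread evenly over about $2s$ coordinates. Each coordinate needs a range of $\pm\sqrt\zeta$ to satisfy C3, which leaves a range of $\pm(1-\sqrt\zeta)\sqrt{2s}$ along that direction. A variable of variance $\zeta$ needs a range of about $\pm2\sqrt{k\zeta}$ to match $2k-1$ normal moments. The covariates can therefore imitate measurement error up to order $2k\approx\kappa s$. Each matched moment costs a factor of order $\sqrt s$ in precision.

**Corollary 1** *Suppose that $p\ge2s$, $\log p=n^{o(1)}$ and $s\sim\phi\log n/\log\log n$ with $\phi\in(0,\infty)$. Then, for $r=1,2$,*
$$
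R_r(n,p,s)=n^{-(1-\kappa\phi)_+/2+o(1)}.
$$
*If $\kappa\phi>1$, then $R_1(n,p,s)$ is bounded away from zero.*

Well beyond the threshold, sparsity no longer affects the rate, and the linear program is optimal up to a constant.

**Corollary 2** *Let $\bar n=n/\log p\to\infty$, $p\ge(\log\bar n)^2$ and $s\ge5\kappa^{-1}\log\bar n/\log\log\bar n$. Then*
$$
R_1(n,p,s)\asymp1,\qquad R_2(n,p,s)\asymp\sqrt{\frac{\log\log\bar n}{\log\bar n}} .
$$
*The second rate is attained by (2.2) with $k=\lfloor\log\bar n/(4\log\log\bar n)\rfloor$.*

### 3.2 Inference for One Coefficient

Theorem 2 gives simultaneous confidence intervals $\widetilde\beta_j\pm s^{(\kappa+\varepsilon)s/2}\sqrt{\log p/n}$. The exponent cannot be improved for a single coefficient. To allow for partial information about $\mathbf V$, suppose that we also observe an independent calibration sample of $n_0\ge0$ draws from $N(\mathbf 0,\mathbf V)$. We interpret $0^{-1/2}$ as infinity.

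**Theorem 4** *For every $\varepsilon\in(0,\kappa)$ there are $c>0$ and $s_\varepsilon$ such that the following holds for $s\ge s_\varepsilon$, $p\ge2s$ and any $j$. Every confidence interval for $\beta_{0j}$ with coverage at least $0.95$ throughout $\mathcal P(p,s)$ has, under some member of this class, expected length at least*
$$
c\min\big\{s^{-1},\ n_0^{-1/2},\ s^{(\kappa-\varepsilon)s/2}n^{-1/2}\big\}.
$$

Thus, if $s\to\infty$ however slowly and $s=o(\sqrt n)$, root-$n$ length requires $n_0$ to be at least of order $n$. In the two models used in the proof, $\mathbf B^*$ is block diagonal with blocks of size less than $2s$. Assuming sparse projection directions, as Wang et al. (2022) do, therefore does not remove the obstruction.

## 4 Discussion

Under C1–C4, the assumption that $\mathbf V$ is known can be removed at no cost in the estimation rate when the sparsity is fixed. When $\log p=n^{o(1)}$, it can be removed at a polynomial cost below sparsity $\kappa^{-1}\log n/\log\log n$. Above that level, removing it destroys uniform $\ell_1$-consistency. The threshold does not depend on $a$, $\sigma$ or $\tau_0$.

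These results describe information limits. The constants in the estimators are large, and we make no claim about their finite-sample performance. The estimator with the exact exponent requires a search over supports, whereas the linear program has the correct exponent only up to a constant factor.

Several questions remain. We have not determined the exact exponent when $\log p$ is a power of $n$. For bounded spectrum, there is a gap between the exponential lower bound and the factor $s^{O(s)}$. Finally, our lower bounds use correlated errors and do not apply when $\mathbf V$ is known to be diagonal.

## Appendix: Proof of Theorems

For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For random variables, $\|\cdot\|_u$ is the $L^u$ norm. Let $\mathcal N$ be standard normal, so that $\|\mathcal N\|_u\le\sqrt u$ for $u\ge1$.

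The Hermite polynomials $H_i(x)=E(x+\sqrt{-1}\,\mathcal N)^i$ are orthogonal, with $EH_i(\mathcal N)^2=i!$. They satisfy $H_i=xH_{i-1}-H_{i-1}'$ and $H_i'=iH_{i-1}$.

We use Gaussian hypercontractivity (Janson 1997, Chapter 5). If $F=\sum_iF_i$ is the decomposition by Hermite degree of a function of a standard normal vector, then
$$
\|F\|_u^2\le\sum_i(u-1)^i\|F_i\|_2^2,\qquad u\ge2. \tag{A.1}
$$

For a candidate $(\boldsymbol\beta,\mathbf v)$, put $\mathbf h=\boldsymbol\beta-\boldsymbol\beta_0$, $\mathbf w=\mathbf v-\mathbf V\boldsymbol\beta$ and
$$
S_t(g)=\operatorname{Cov}_t\{g(\mathbf Z),\mathbf h^\top\mathbf Z\}-\mathbf w^\top E_t\nabla g(\mathbf Z).
$$

**Lemma 1** *With $\bar f(\mathbf z)=Ef(\mathbf z+\mathbf U)$, we have $\Psi_{f,\mathcal I}(\boldsymbol\beta,\mathbf v)=\int_{\mathcal I}\pi(t)^2S_t(\bar f)\,dt$.*

*Proof* Gaussian integration by parts gives $E\{f(\mathbf z+\mathbf U)\mathbf U\}=\mathbf V\nabla\bar f(\mathbf z)$. Average (2.1) over the errors, and then replace $dN_1$ by its compensator. This gives
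$$
\Psi_{f,\mathcal I}=\int_{\mathcal I}E\Big(Y_1(t)Y_2(t)\big[\{\bar f(\mathbf Z_1)-\bar f(\mathbf Z_2)\}\{\mathbf h^\top\mathbf Z_1-\lambda_0(t)\}-\mathbf w^\top\nabla\bar f(\mathbf Z_1)\big]\Big)dt. \tag{A.2}
$$
The term containing $\lambda_0$ vanishes by exchangeability. By independence of the two subjects, the remaining integrand is $\pi(t)^2S_t(\bar f)$. □

**Lemma 2** *Let $\mathcal F$ be $\mathcal F_1$ or $\mathcal F_2$. With probability at least $1-1/(4p)$, the set $\mathcal C(\mathcal F)$ contains $(\boldsymbol\beta_0,\mathbf V\boldsymbol\beta_0)$, and each of its points satisfies*
$$
\Big|\int_{\mathcal I}\pi(t)^2S_t(\mathbf z^\alpha)\,dt\Big|\le\eta:=2\delta(2K)^m\qquad\text{for all }(\alpha,\mathcal I)\in\mathcal F. \tag{A.3}
$$

*Proof* We have $\|W_j\|_{2m+2}\le K$. By Hölder's inequality, the coefficient of $\beta_j$ in $\psi_{\alpha,\mathcal I}$, the coefficient of $v_j$ and the constant term have $L^2$ norms at most
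$$
2K^{|\alpha|+1},\qquad\alpha_jK^{|\alpha|-1},\qquad2K^{|\alpha|},
$$
respectively.

If $q\le\lfloor n/2\rfloor$, each group contains at least $n/(6q)$ pairs. By Chebyshev's inequality, with probability at least $3/4$ a group average has error at most $5\sqrt{q/n}$ times the $L^2$ norm. By Hoeffding's inequality, the median obeys the same bound with probability at least $1-e^{-q/8}$. If $q>\lfloor n/2\rfloor$, the zero estimate obeys it automatically. The bound therefore holds for all coefficients outside an event of probability at most $(2p+1)|\mathcal F|e^{-q/8}\le1/(4p)$.

Since $\sigma^2m\le K^2$, it follows that $|\widehat\Psi_{\alpha,\mathcal I}-\Psi_{\alpha,\mathcal I}|\le\delta K^{|\alpha|}$ whenever $|\boldsymbol\beta|_1\le a$ and $|\mathbf v|_\infty\le a\sigma^2$. The true pair is then feasible by Lemma 1, and every feasible pair has $|\Psi_{\alpha,\mathcal I}|\le2\delta K^{|\alpha|}$.

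We now use the complex-variable correction of Stefanski (1989), in the analysis only. Let $f_\alpha(\mathbf z)=E(\mathbf z+\sqrt{-1}\,\mathbf U)^\alpha$. This is a real polynomial with $\bar f_\alpha(\mathbf z)=\mathbf z^\alpha$. For $\alpha'\le\alpha$, its coefficient of $\mathbf z^{\alpha'}$ is at most $\binom\alpha{\alpha'}K^{|\alpha|-|\alpha'|}$ in absolute value. Both families contain $(\alpha',\mathcal I)$ whenever they contain $(\alpha,\mathcal I)$ and $0\ne\alpha'\le\alpha$, and constant polynomials contribute nothing to (2.1). Hence $|\Psi_{f_\alpha,\mathcal I}|\le2\delta(2K)^{|\alpha|}$, and Lemma 1 gives (A.3). □

**Lemma 3** *Let $Z$ and $A$ be random variables with $|Z|\le1$ and $|A|\le A_0$, and let $w\in\mathbb R$. Suppose that $|E\{Af(Z)\}-wEf'(Z)|\le\eta'\|f\|$ for all polynomials $f$ of degree at most $2k-1$. Then*
$$
|w|\le A_0/k+(2e)^{2k}\eta' .
$$

*Proof* Let $\mu_i$ be the minimum of $EP(Z)^2$ over monic polynomials $P$ of degree $i$. Then $\mu_0=1$, and $\mu_i\le\mu_{i-1}$ because $|Z|\le1$. There is thus a first $i\in\{1,\dots,k\}$ with $\mu_i\le(i/k)^2\mu_{i-1}$. For this $i$,
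$$
\mu_{i-1}\ge\prod_{l=1}^{i-1}(l/k)^2\ge(k!/k^k)^2\ge e^{-2k}.
$$
The minimizers $P_{i-1}$ and $P_i$ are therefore unique. Each is orthogonal to polynomials of lower degree and has all its zeros in $[-1,1]$. For $f=P_iP_{i-1}$ we obtain
$$
\|f\|\le2^{2k},\qquad Ef'(Z)=i\mu_{i-1},\qquad|E\{Af(Z)\}|\le A_0\sqrt{\mu_i\mu_{i-1}}\le A_0\,i\mu_{i-1}/k .
$$
Apply the hypothesis to $f$ and divide by $i\mu_{i-1}$. □

**Proof of Theorem 1** Work on the event of Lemma 2, with $(\mathbf h,\mathbf w)$ defined by the solution of (2.2). Let $\widetilde E$ denote expectation when $t$ has density proportional to $\pi(t)^2$ and $\mathbf Z$ is drawn from its law given $X\ge t$. Put $A=\mathbf h^\top(\mathbf Z-E_t\mathbf Z)$, so that $|A|\le2|\mathbf h|_1$.

By (A.3), each triple $(Z_j,A,w_j)$ satisfies the hypothesis of Lemma 3 under $\widetilde E$, with $\eta'=\eta/\tau_0^2$. Thus
$$
|\mathbf w|_\infty\le2|\mathbf h|_1/k+(2e)^{2k}\eta' .
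$$
The same hypothesis with $f(z)=z$ gives $|\widetilde{\mathbf B}\mathbf h-\mathbf w|_\infty\le\eta'$, where $\widetilde{\mathbf B}=\widetilde E\,\boldsymbol\Sigma(t)$. Conditions C1 and C3 imply $\widetilde{\mathbf B}\succeq\tau_0\zeta\mathbf I$. Also $\eta\le(Dk)^k\sqrt{\log p/n}$, because $K\le D\sqrt k$ and $q\le D\log(kp)$. Consequently,
$$
\tau_0\zeta|\mathbf h|_2^2\le\frac2k|\mathbf h|_1^2+(Dk)^k\sqrt{\frac{\log p}n}\,|\mathbf h|_1. \tag{A.4}
$$
The first assertion follows from $|\mathbf h|_1\le2a$.

Since $|\widehat{\boldsymbol\beta}|_1\le|\boldsymbol\beta_0|_1$, at least half of the $\ell_1$-norm of $\mathbf h$ lies on the support of $\boldsymbol\beta_0$. Hence $|\mathbf h|_1^2\le4s|\mathbf h|_2^2$. If $k\ge16s/(\tau_0\zeta)$, the left side of (A.4) is at least $4|\mathbf h|_1^2/k$, and the second assertion follows. □

The next lemma supplies the sharp constant. Put $\omega_k=\exp(-k\sqrt{\log k}/3)$, so that $e^{Dk}\omega_k\to0$ for every fixed $D$.

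**Lemma 4** *Fix $c_0>0$. Let $\mathbf Z$ be any random vector in $[-1,1]^p$, let $|\mathbf h|_1=1$, and suppose that $\gamma:=\mathbf h^\top\mathbf w\ge c_0/k$. Define $S(g)=\operatorname{Cov}\{g(\mathbf Z),\mathbf h^\top\mathbf Z\}-\mathbf w^\top E\nabla g(\mathbf Z)$. If $|S(\mathbf z^\alpha)|\le\omega_k$ for all $|\alpha|\le2k+1$, then for every $j$,*
$$
2\sqrt{k/\gamma}\,|w_j|+\sqrt{\operatorname{Var}(Z_j)}\le1+o(1)
$$
*as $k\to\infty$. The remainder depends only on $k$ and $c_0$.*

*Proof* In this proof, constants depend only on $c_0$. Taking $g=z_j$ gives $|w_j|\le2$. Changing the signs of both $\mathbf h$ and $\mathbf w$ if necessary, assume that $w_j\ge0$. Define
$$
A=\frac{\mathbf h^\top(\mathbf Z-E\mathbf Z)}{\sqrt\gamma},\qquad\theta=\frac{w_j}{\sqrt\gamma},\qquad R=Z_j-EZ_j-\theta A,\qquad\varsigma^2=ER^2 .
$$
Regarded as polynomials in $\mathbf Z$, these satisfy
$$
\|A\|\le D\sqrt k,\qquad\|R\|\le Dk,\qquad\mathbf w^\top\nabla A=\sqrt\gamma,\qquad\mathbf w^\top\nabla R=0 .
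$$

We first show that, in its low moments, $A$ behaves like a normal variable independent of $R$. For $0\le l\le3$ and $1\le i\le2k-1$, the Hermite recurrence gives
$$
S\{R^lH_{i-1}(A)\}=\sqrt\gamma\,E\{R^lH_i(A)\}.
$$
The polynomial on the left has degree at most $2k+1$. Moreover,
$$
\|H_{i-1}(A)\|\le(\|A\|+\sqrt{2k})^{i-1}\le(D\sqrt k)^{i-1}\le\sqrt{(i-1)!}\;e^{D^2k/2}.
$$
Therefore $|E\{R^lH_i(A)\}|\le\sqrt{i!}\,e^{Dk}\omega_k$. Expanding any polynomial $F$ of degree at most $2k-1$ in the Hermite basis, we obtain
$$
\big|E\{R^lF(A)\}-E(R^l)\,EF(\mathcal N)\big|\le e^{Dk}\omega_k\|F(\mathcal N)\|_2,\qquad0\le l\le3. \tag{A.5}
$$

Next let $\ell=\lfloor\sqrt k\rfloor$ and $Q=\ell^{-1/2}\sum_{i=k-\ell}^{k-1}H_i/\sqrt{i!}$. Then $EQ(\mathcal N)^2=1$ and
$$
\chi:=E\{\mathcal NQ(\mathcal N)^2\}=\frac2\ell\sum_{i=k-\ell+1}^{k-1}\sqrt i=\{2-o(1)\}\sqrt k .
$$
By (A.1) and Hölder's inequality, $Q(\mathcal N)^2$ and $\mathcal NQ(\mathcal N)^2$ have $L^2$ norms at most $e^{Dk}$.

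Put $y=\varsigma+1/k$. Because $|Z_j|\le1$, the two variables
$$
F_\pm=(1\mp Z_j)(y\pm R)^2Q(\pm A)^2
$$
are nonnegative. Substitute $Z_j=EZ_j+R+\theta A$ and apply (A.5), noting that $ER=0$ and $y,\theta\le Dk$. This gives
$$
EF_\pm=(1\mp EZ_j-\theta\chi)(y^2+\varsigma^2)-2y\varsigma^2\mp ER^3+O(e^{Dk}\omega_k).
$$
Add the two expressions and divide by $2(y^2+\varsigma^2)\ge2k^{-2}$. Then
$$
1-\theta\chi\ge\frac{2y\varsigma^2}{y^2+\varsigma^2}-o(1)\ge\frac{\varsigma^2}y-o(1)\ge\varsigma-o(1).
$$
In particular $\theta=O(k^{-1/2})$, so that $\theta\chi=2\sqrt k\,\theta-o(1)$. Finally, (A.5) gives $EA^2=1+o(1)$, and hence $\sqrt{\operatorname{Var}(Z_j)}\le\varsigma+\theta\|A\|_2=\varsigma+o(1)$. The lemma follows. □

**Proof of Theorem 2** All limits are as $s\to\infty$, uniformly in $n$, $p$ and the model. Work on the event of Lemma 2, where a feasible $s$-sparse vector exists, and define $(\mathbf h,\mathbf w)$ from the selected pair. Since $|\mathcal F_2|\le J(p+1)^m$, we have $q\le Dk^2\log p$. By (3.1), for large $s$,
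$$
J^2\eta\le k^{\{1+o(1)\}k}\sqrt{\log p/n}\le s^{(\kappa+\varepsilon)s/2}\sqrt{\log p/n}.
$$
It suffices to prove that $|\mathbf h|_1\le J^2\eta$.

Suppose otherwise, and divide $(\mathbf h,\mathbf w)$ by $|\mathbf h|_1$. Now $|\mathbf h|_1=1$, the vector $\mathbf h$ has at most $2s$ nonzero entries, and the integrals in (A.3) are at most $J^{-2}$ in absolute value. Summing over the intervals with $\mathbf z^\alpha=z_j$ gives $|w_j|\le1+1/(\tau_0^2J)\le2$.

We pass from intervals to a single time. As in (A.2),
$$
\pi(t)^2S_t(\mathbf z^\alpha)=E\{I(X_1\wedge X_2\ge t)\,\Xi_\alpha\},
$$
where $\Xi_\alpha$ does not depend on $t$ and $|\Xi_\alpha|\le2+2m$. On an interval $\mathcal I$ of the partition, this function has average at most $1/J$ in absolute value. Its oscillation there is at most $(2m+2)P(X_1\wedge X_2\in\mathcal I)$. Thus $\varpi(t)=\max_{|\alpha|\le m}|S_t(\mathbf z^\alpha)|$ satisfies
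$$
\int_0^1\varpi(t)\,dt\le\frac{2m+3}{\tau_0^2J}.
$$
Let $\langle\cdot\rangle$ denote averaging over $t$ with density proportional to $\pi(t)$. This density is at most $1/\tau_0$, so $\langle\varpi\rangle\le\omega_k^2$ for large $s$.

Put $\gamma=\mathbf h^\top\mathbf w$. Since $S_t(\mathbf h^\top\mathbf z)=\mathbf h^\top\boldsymbol\Sigma(t)\mathbf h-\gamma$, condition C3 gives
$$
\gamma\ge\zeta|\mathbf h|_2^2-\omega_k^2\ge\{1-o(1)\}\frac\zeta{2s}\ge\frac{\kappa\zeta}{8k}. \tag{A.6}
$$
Choose $j$ with $|w_j|=|\mathbf w|_\infty\ge\gamma$. Again by C3,
$$
\big\langle\operatorname{Var}_t(Z_j)-\varpi(t)/\omega_k\big\rangle\ge\zeta-\omega_k>0 .
$$
As $\operatorname{Var}_t(Z_j)\le1$, some $t$ satisfies both $\varpi(t)\le\omega_k$ and $\operatorname{Var}_t(Z_j)\ge\zeta-\omega_k$. Lemma 4, applied to the law of $\mathbf Z$ given $X\ge t$, yields
$$
2\sqrt{k\gamma}\le2\sqrt{k/\gamma}\,|w_j|\le1-\sqrt\zeta+o(1).
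$$
With (A.6), this gives $2k/s\le\kappa+o(1)$, which contradicts (3.1). □

For the lower bounds, let $k\ge2$ and let $G$ follow the $k$-point Gaussian quadrature rule for $N(0,1)$. We use the following classical facts (Szegő 1975):
$$
|G|\le2\sqrt k,\qquad EG^i=E\mathcal N^i\ \ (i\le2k-1),\qquad EG^{2i}\le E\mathcal N^{2i}\ \ (i\ge0).
$$
All three follow from $EG^i=(\mathbf T^i)_{11}$, where $\mathbf T$ is the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. The untruncated matrix gives the normal moments.

For $\mathbf x\in\mathbb R^2$ with $0<|\mathbf x|_2<1$, let $\mathbb Q_{\mathbf x}$ be the law of $G\mathbf x$ plus an independent $N(\mathbf 0,\mathbf I-\mathbf x\mathbf x^\top)$ vector. Write KL for Kullback–Leibler divergence.

**Lemma 5** *If $|\mathbf x|_2,|\mathbf x'|_2\le\varrho$ and $\varrho^2\le1/24$, then*
$$
\operatorname{KL}(\mathbb Q_{\mathbf x},\mathbb Q_{\mathbf x'})\le16(12\varrho^2)^{2k-1}|\mathbf x-\mathbf x'|_2^2 .
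$$

*Proof* Let $\varphi_{\mathbf x}$ be the density of $\mathbb Q_{\mathbf x}$ relative to $N(\mathbf 0,\mathbf I)$, and take norms under the latter law. Write $x=|\mathbf x|_2$ and $y=\mathbf x^\top\mathbf y/x$. By Mehler's formula,
$$
\varphi_{\mathbf x}(\mathbf y)=\frac1{\sqrt{1-x^2}}E\exp\Big\{\frac{y^2}2-\frac{(y-xG)^2}{2(1-x^2)}\Big\}=1+\sum_{i\ge2k}\frac{EH_i(G)}{i!}x^iH_i(y).
$$
Jensen's inequality gives $\varphi_{\mathbf x}(\mathbf y)\ge\exp\{-(y^2+1)/46\}$, so $\|1/\varphi_{\mathbf x}\|_2\le1.05$.

Cramér's inequality states that $|H_i(z)|\le1.09\sqrt{i!}\,e^{z^2/4}$ (Abramowitz and Stegun 1964, 22.14.17). Since $Ee^{G^2/4}\le Ee^{\mathcal N^2/4}=\sqrt2$, we have $\{EH_i(G)\}^2/i!\le2.4$. The component of degree $i$ in $\varphi_{\mathbf x}-\varphi_{\mathbf x'}$ therefore has squared norm
$$
\frac{\{EH_i(G)\}^2}{i!}\,\big|\mathbf x^{\otimes i}-\mathbf x'^{\otimes i}\big|_2^2\le2.4\,i^2\varrho^{2i-2}|\mathbf x-\mathbf x'|_2^2 .
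$$
Bound KL by the chi-squared divergence, and apply the Cauchy–Schwarz inequality, (A.1) and $i^2\le4^{i-1}$. We obtain
$$
\operatorname{KL}(\mathbb Q_{\mathbf x},\mathbb Q_{\mathbf x'})\le1.05\,\|\varphi_{\mathbf x}-\varphi_{\mathbf x'}\|_4^2\le8|\mathbf x-\mathbf x'|_2^2\sum_{i\ge2k}(12\varrho^2)^{i-1}.
$$
The ratio of this geometric series is at most $1/2$. □

**Proof of Theorem 3** We construct a family of models, verify C1–C4, and then bound the divergences.

*Construction.* Choose $\rho\in(\sqrt\zeta,1)$ such that $\kappa_\rho:=(1/\rho-1)^2>\kappa-\varepsilon$. Choose $b>0$ small enough that
$$
\rho+b\le1,\qquad2b\le a,\qquad e^{-2b}\ge\tau_0,\qquad\rho^2(1-b^2)(1-b)^2\ge\zeta .
$$
Let $d$ be a large even integer, let $k=\lfloor\kappa_\rho d/4\rfloor$, and let $\nu>0$ satisfy $48\le\nu^2\le\sigma^2d$. Take disjoint blocks $\mathcal J_1,\dots,\mathcal J_M\subset\{2,\dots,p\}$ of size $d$, and put $\mathbf g_l=d^{-1/2}\mathbf 1_{\mathcal J_l}$.

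Let $\boldsymbol\xi\in\{-1,1\}^p$ be uniform subject to having sum zero on every block. Independently, let $G_1,\dots,G_M$ be independent copies of $G$, and put
$$
\mathbf Z^\circ=\rho\Big(\boldsymbol\xi+\sum_lG_l\mathbf g_l\Big).
$$
Let $\mathbf u$ be supported in one block, with at most $s-1$ nonzero entries and $|\mathbf u|_1\le b$. With $\mathbf e_1$ the first basis vector, define the model $P_{\mathbf u}$ by $\lambda_0=b$, $C=1$ and
$$
\mathbf Z=(\mathbf I-\mathbf e_1\mathbf u^\top)\mathbf Z^\circ,\qquad\boldsymbol\beta_0=b(\mathbf e_1+\mathbf u),\qquad\mathbf V=\mathbf H\Big(\mathbf I-\sum_l\mathbf x_l\mathbf x_l^\top\Big)\mathbf H^\top .
$$
Here $\mathbf H=(\sigma\mathbf e_1,\nu\mathbf g_1,\dots,\nu\mathbf g_M)$ has columns indexed by $0,\dots,M$. The vector $\mathbf x_l\in\mathbb R^{M+1}$ has entry $-\rho\,\mathbf u^\top\mathbf g_l/\sigma$ in position $0$, entry $\rho/\nu$ in position $l$, and zeros elsewhere. Thus $\mathbf H\mathbf x_l$ is the coefficient of $G_l$ in $\mathbf Z$.

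*Conditions C1–C4.* The hazard is $b(1+\rho\xi_1)\in(0,2b)$, which gives C1. Condition C4 is immediate.

We have $|\mathbf Z^\circ|_\infty\le\rho(1+2\sqrt{k/d})\le1$ and $|Z_1|\le\rho+b\le1$. The $\mathbf x_l$ are orthogonal, because at most one of them has a nonzero entry in position $0$. Also
$$
|\mathbf x_l|_2^2\le\frac1{\sigma^2d}+\frac1{\nu^2}\le\frac2{\nu^2}\le\frac1{24}.
$$
Hence $\mathbf 0\preceq\mathbf V\preceq\mathbf H\mathbf H^\top$. It follows that $|\mathbf V|_{\max}\le\sigma^2$, so C2 holds. It also follows that the eigenvalues of $\mathbf V$ are at most $\max(\sigma^2,\nu^2)$.

Conditioning on $X\ge t$ changes only the law of $\xi_1$, whose variance becomes $1-\tanh^2(b\rho t)\ge1-b^2$. On block $l$, the covariance of $\boldsymbol\xi$ is $\frac d{d-1}(\mathbf I-\mathbf g_l\mathbf g_l^\top)$, and $\operatorname{Var}(G_l)=1$. Therefore $\operatorname{Cov}_t(\mathbf Z^\circ)\succeq\rho^2(1-b^2)\mathbf I$. The smallest singular value of $\mathbf I-\mathbf e_1\mathbf u^\top$ is at least $1-b$. Thus $\boldsymbol\Sigma(t)\succeq\zeta\mathbf I$ for all $t\in[0,1]$, and C3 holds.

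*Divergence.* We can write
$$
\mathbf W=\rho\{\boldsymbol\xi-(\mathbf u^\top\boldsymbol\xi)\mathbf e_1\}+\mathbf H\boldsymbol\Gamma,
$$
where $\boldsymbol\Gamma$ is $\sum_lG_l\mathbf x_l$ plus an independent $N(\mathbf 0,\mathbf I-\sum_l\mathbf x_l\mathbf x_l^\top)$ vector. The vector $\boldsymbol\Gamma$ is independent of $(\boldsymbol\xi,T)$, and the law of $(\boldsymbol\xi,T)$ does not depend on $\mathbf u$.

Suppose that $\mathbf u$ and $\mathbf u'$ are supported in $\mathcal J_l$ and that $\mathbf u-\mathbf u'=\theta\mathbf 1_{\mathcal J_l}$. Then $\mathbf u^\top\boldsymbol\xi=\mathbf u'^\top\boldsymbol\xi$, since the signs sum to zero on the block. The data are thus the same function of $(\boldsymbol\xi,T,\boldsymbol\Gamma)$ in both models. The pair $(\Gamma_0,\Gamma_l)$ has law $\mathbb Q_{\mathbf x}$ with $\mathbf x=\rho(-\mathbf u^\top\mathbf g_l/\sigma,\,1/\nu)^\top$. The other coordinates of $\boldsymbol\Gamma$ are independent of this pair and have the same law in both models. By data processing and Lemma 5, the divergence for one observation satisfies
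$$
\operatorname{KL}(P_{\mathbf u},P_{\mathbf u'})\le\mathcal K\theta^2,\qquad\mathcal K=16\sigma^{-2}d\,(24/\nu^2)^{2k-1}. \tag{A.7}
$$

*Parts (i) and (iii).* Take $M=1$ and $d=2(s-1)$, and split $\mathcal J_1$ into halves $\mathcal J^+$ and $\mathcal J^-$. Let
$$
\mathbf u^\pm=\pm\theta\mathbf 1_{\mathcal J^\pm},\qquad\theta=\min\{b/s,\ (8n\mathcal K)^{-1/2}\}.
$$
By (A.7) and Pinsker's inequality, the two laws of the sample are within $1/4$ in total variation. Every test between them therefore errs with probability at least $3/8$ under one of them. The coefficient vectors are at $\ell_r$ distance $b\theta d^{1/r}$, so the minimax error is at least $b\theta d^{1/r}/2$.

With $\nu^2=\sigma^2d$ we have $\log(1/\mathcal K)=\{\kappa_\rho+o(1)\}s\log s$, which proves (i). With $\nu^2=48$ we have $\log(1/\mathcal K)=\{\kappa_\rho+o(1)\}s\log2$, which proves (iii).

*Part (ii).* Take $d=2\lfloor(s-1)/2\rfloor$, $\nu^2=\sigma^2d$ and $M=\lfloor(p-1)/d\rfloor\ge\sqrt p$. Let
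$$
\mathbf u^{(l)}=\theta\mathbf 1_{\mathcal J_l},\qquad\theta=\min\big[b/s,\ \{\log M/(8n\mathcal K)\}^{1/2}\big].
$$
By (A.7), each of these $M$ sample laws has divergence at most $(\log M)/8$ from the law with $\mathbf u=\mathbf 0$. For $M\ge4$, Fano's inequality shows that $l$ cannot be recovered with average error probability below $3/8$. The coefficient vectors are at mutual $\ell_r$ distance $b\theta(2d)^{1/r}$, and $\log(1/\mathcal K)=\{\kappa_\rho/2+o(1)\}s\log s$. This proves (ii). □

**Proof of Corollaries 1 and 2** In Corollary 1, $s\log s\sim\phi\log n$. Combine Theorem 2, Theorem 3(i) and the trivial bound $R_r\le a$, and let $\varepsilon\downarrow0$. If $\kappa\phi>1$, fixing $\varepsilon$ with $(\kappa-\varepsilon)\phi>1$ gives $R_1\ge c$ for large $n$.

For Corollary 2, put $s'=\lceil5\kappa^{-1}\log\bar n/\log\log\bar n\rceil$. Then $\mathcal P(p,s')\subset\mathcal P(p,s)$, and $p\ge s'^2$ for large $\bar n$. Since $s'^{\,\kappa s'/8}=\bar n^{5/8+o(1)}$, Theorem 3(ii) with $\varepsilon=\kappa/2$ gives $R_r\ge c\,s'^{\,1/r-1}$. For the stated $k$ we have $(Dk)^k=\bar n^{1/4+o(1)}$. The first bound of Theorem 1 and $R_1\le a$ now give the matching upper bounds. □

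**Proof of Theorem 4** By symmetry take $j=2$. Use the two models from Theorem 3(i), with $2\in\mathcal J^+$ and
$$
\theta=\min\{b/s,\ (16n\mathcal K)^{-1/2},\ \sigma^2/(4\sqrt{n_0})\}.
$$
Their values of $\beta_{02}$ differ by $b\theta$. A calibration observation is $\mathbf H$ times a $N(\mathbf 0,\mathbf I-\mathbf x_\pm\mathbf x_\pm^\top)$ vector, where
$$
\mathbf x_\pm=(\mp x_1,x_2)^\top,\qquad x_1=\frac{\rho\theta\sqrt d}{2\sigma},\qquad x_2=\frac\rho{\sigma\sqrt d}.
$$
The divergence between these two normal laws is
$$
\frac{2x_1^2x_2^2}{1-x_1^2-x_2^2}\le\frac{\theta^2}{\sigma^4}.
$$
Together with (A.7), this bounds the divergence for all the data by $1/8$, and the total variation distance by $1/4$. Under $P_{\mathbf u^+}$, a valid interval therefore contains both values of $\beta_{02}$ with probability at least $1-0.05-0.05-0.25=0.6$. Its expected length is at least $0.6\,b\theta$, which proves the theorem. □

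## References

Abramowitz M, Stegun IA (1964) Handbook of Mathematical Functions. National Bureau of Standards, Washington

Belloni A, Rosenbaum M, Tsybakov AB (2017) Linear and conic programming estimators in high dimensional errors-in-variables models. J Roy Stat Soc B 79:939–956

Ben-Moshe D (2021) Identification of linear regressions with errors in all variables. Econom Theory 37:633–663

Candès EJ, Tao T (2007) The Dantzig selector: Statistical estimation when p is much larger than n. Ann Stat 35:2313–2351

Datta A, Zou H (2017) CoCoLasso for high-dimensional error-in-variables regression. Ann Stat 45:2400–2426

Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: Proceedings of the 58th IEEE Symposium on Foundations of Computer Science, pp 73–84

Erickson T, Whited TM (2002) Two-step GMM estimation of the errors-in-variables model using high-order moments. Econom Theory 18:776–799

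Gautier E, Tsybakov AB (2011) High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454

Janson S (1997) Gaussian Hilbert Spaces. Cambridge University Press, Cambridge

Kotekal S (2024) Variance estimation in compound decision theory under boundedness. In: Advances in Neural Information Processing Systems 37

Kulich M, Lin DY (2000) Additive hazards regression with covariate measurement error. J Am Stat Assoc 95:238–248

Lin DY, Ying Z (1994) Semiparametric analysis of the additive risk model. Biometrika 81:61–71

Lin W, Lv J (2013) High-dimensional sparse additive hazards regression. J Am Stat Assoc 108:247–264

Lindsay BG (1989) Moment matrices: Applications in mixtures. Ann Stat 17:722–740

Loh PL, Wainwright MJ (2012) High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. Ann Stat 40:1637–1664

Lugosi G, Mendelson S (2019) Mean estimation and regression under heavy-tailed distributions: A survey. Found Comput Math 19:1145–1190

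Nghiem LH, Byrd MC, Potgieter CJ (2020) Estimation in linear errors-in-variables models with unknown error distribution. Biometrika 107:841–856

Reiersøl O (1950) Identifiability of a linear relation between variables which are subject to error. Econometrica 18:375–389

Rosenbaum M, Tsybakov AB (2010) Sparse recovery under matrix uncertainty. Ann Stat 38:2620–2651

Rudelson M, Zhou S (2017) Errors-in-variables models with dependent measurements. Electron J Stat 11:1699–1797

Stefanski LA (1989) Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun Stat Theory Methods 18:4335–4358

Szegő G (1975) Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence

Wang X, Huang J, Yin G, Huang J, Wu Y (2022) Double bias correction for high-dimensional sparse additive hazards regression with covariate measurement errors. Lifetime Data Anal. https://doi.org/10.1007/s10985-022-09568-2

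Wu Y, Yang P (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. Ann Stat 48:1981–2007
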